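# A Short Convergence Proof, and a Correction, for Nonsmooth Pseudo-Transient Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fowler and Kelley stated a global convergence theorem for pseudo-transient continuation with semismooth dynamics, inexact linear solves, and generalized Jacobians approximated to accuracy $h$. We give a short proof of a corrected form of that theorem.

For ordinary differential equations we need only their hypotheses. If the initial time step, the forcing terms, and $h$ are small, then their rate estimates hold and the limiting error is $O(h)$. In particular, the iteration converges when $h=0$. With algebraic constraints we prove the same result, provided that every generalized Jacobian near the trajectory has index one and Newton's method for the constraint cannot stall there.

Two piecewise linear examples show that a correction is necessary. Without the condition on stalling, the theorem is false even with exact Jacobians and exact solves. When $h>0$, the limiting error need not be zero.

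**Key words.** Pseudo-transient continuation, semismooth functions, differential algebraic equations, global convergence

**AMS subject classifications.** 65H10, 65H20, 65L05

## 1. Introduction

In this paper we revisit the main convergence theorem for nonsmooth pseudo-transient continuation ($\Psi tc$), Theorem 4.3 of Fowler and Kelley [5]. It asserts that the iteration follows a trajectory of a semismooth differential algebraic equation (DAE) and converges to the steady state. All references to [5] are to the technical report, which we have not compared with the journal version.

The theorem is false in its intended generality, so we cannot prove it unchanged. Our version, Theorem 3.6, differs in two ways.

- For Jacobian accuracy $h>0$, convergence means a limiting error of $O(h)$. Such stagnation is anticipated in [5, §3.3], and §4.3 below shows that it occurs.
- When there are algebraic constraints, we assume that Newton's method for the constraint does not stall near the trajectory. The example in §4.2 shows that this cannot be omitted. Given index one, which we require of all generalized Jacobians, the condition holds for $C^1$ constraints and for piecewise $C^1$ substitution operators (§4.1).

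For ordinary differential equations no hypothesis is added. In all cases we drop the assumed lower bound on the time steps, and the Jacobian error and forcing terms need not be small relative to the initial time step.

The proof rests on two observations. Near the steady state, one error identity gives a contraction on a ball that does not depend on the time step. Away from it, the polygon through the iterates solves the DAE up to a defect controlled by the step lengths and forcing terms, so Gronwall's inequality applies. This replaces the chain of inexact Newton theorems, the truncation error lemma, and the appeal to earlier stability arguments in [5].

The division into local and global phases, and the error identity, come from Kelley and Keyes [7], Coffey, Kelley, and Keyes [3], and [5]. Estimating a polygon by its defect is the classical argument for Euler's method [6]. Other analyses and variants of $\Psi tc$ appear in [1, 4, 8]. One-step semismooth path following, and uniform regularity along the path, are studied in [10]. We know of no earlier counterexample to the theorem.

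We recall the background in §2, prove the theorem in §3, and give the examples in §4.

## 2. Previous results

We use the Euclidean norm; the scaling in [5] changes only constants. We write $x^*$ for the steady state and $e_n=x_n-x^*$ for the error.

### 2.1. Nonsmooth Analysis

Let $F:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz, with Clarke generalized Jacobian $\partial F$. We need two facts from [2, Propositions 2.6.2 and 2.6.5].

- The sets $\partial F(x)$ are nonempty, compact, convex, and bounded by any local Lipschitz constant of $F$. The graph of $\partial F$ is closed.
- (Mean value theorem.) $F(z)-F(y)=W(z-y)$ for some $W$ in the convex hull of the generalized Jacobians along the segment $[y,z]$.

If $F$ is semismooth at $y$, then [9]

$$
\omega_y(r):=\sup\{\|F(y+w)-F(y)-Ww\| : \|w\|\le r,\ W\in\partial F(y+w)\}=o(r).
\tag{2.1}
$$

Semismoothness of order $p$ means that $\omega_y(r)=O(r^{1+p})$. We write $\omega=\omega_{x^*}$.

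### 2.2. Pseudo-Transient Continuation

Let $x=(u,v)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$ and $F=(f,g)$. The dynamics are

$$
Dx'=-F(x),\qquad x(0)=x_0,\qquad D=\begin{pmatrix}D_{11}&0\\0&0\end{pmatrix},
\tag{2.2}
$$

with $D_{11}$ nonsingular. Solutions are continuous, with $u$ of class $C^1$. The case $N_2=0$ is an ordinary differential equation. We set $P(u,v)=(u,0)$ and write $W_{vv}$ for the lower right block of a matrix $W$.

For $h\ge0$, we write $V\in\mathcal D(x,C,h)$ if there are $\bar x$ and $W\in\partial F(\bar x)$ with

$$
\|x-\bar x\|\le h,\qquad \|V-W\|\le Ch .
\tag{2.3}
$$

Given approximate Jacobians $V(x)$, let $V_n=V(x_n)$ and $A_n=\delta_n^{-1}D+V_n$. The iteration is

$$
x_{n+1}=x_n+s_n,\qquad A_ns_n=-F(x_n)+r_n,\qquad \|r_n\|\le\eta_n\|F(x_n)\|.
\tag{2.4}
$$

The time steps follow the switched evolution relaxation rule

$$
\delta_n=\min\left(\delta_{n-1}\frac{\|F(x_{n-1})\|}{\|F(x_n)\|},\ \delta_{\max}\right),\qquad 0<\delta_0\le\delta_{\max}\le\infty .
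\tag{2.5}
$$

The "max" printed in [5, (2.10)] is a misprint for "min". If $F(x_n)=0$, the iteration is stationary and we keep $\delta_n=\delta_{n-1}$.

Theorem 4.3 of [5] assumes that $\delta_0$, $\{\eta_n\}$, and $h$ are small and that $\inf\delta_n>0$. Under Assumptions 4.1 and 4.2 of that paper, which we discuss in §3, it asserts that $x_n\to x^*$ and that, for large $n$,

$$
\|e_{n+1}\|\le C_T\big((\eta_n+\delta_n^{-1}+h)\|e_n\|+h\big)+o(\|e_n\|).
\tag{2.6}
$$

If $F$ is semismooth of order $p$, the asserted estimate is

$$
\|e_{n+1}\|\le C_T\big(\|e_n\|^{1+p}+(\eta_n+\delta_n^{-1}+h)\|e_n\|+h\big).
\tag{2.7}
$$

## 3. Convergence of $\Psi tc$

Throughout, $h\le1$ and $\eta_n\le1$. Constants depend only on $F$, $D$, the trajectory, and the constants in the assumptions. They do not depend on $h$, $\{\eta_n\}$, $\delta_0$, $\delta_{\max}$, or the choice of $V$.

Let $L$ be a Lipschitz constant for $F$ on an open ball containing all points within distance 2 of the sets in the assumptions below. Then $\|V(x)\|\le L+C$ on those sets, and $\omega(r)\le2Lr$ for $r\le2$.

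We use two properties of the time steps:

$$
\delta_n\|F(x_n)\|\le\delta_0\|F(x_0)\|,\qquad\text{and}\qquad \sum_n\delta_n=\infty\ \text{ if }\{x_n\}\text{ is bounded}.
\tag{3.1}
$$

The first is immediate from (2.5). The second is clear if the iteration becomes stationary or if $\delta_n=\delta_{\max}$ infinitely often. Otherwise $\delta_n\|F(x_n)\|$ is eventually a positive constant, so $\delta_n$ is bounded below.

We also use the identity $DA_n^{-1}=\delta_n(I-V_nA_n^{-1})$. If $\|A_n^{-1}\|\le M$, it gives

$$
\|PA_n^{-1}\|\le\min(M,K_0\delta_n),\qquad K_0=\|D_{11}^{-1}\|\big(1+(L+C)M\big).
\tag{3.2}
$$

### 3.1. Local Phase

The following is Assumption 4.1 of [5], together with part 5(c) of its Assumption 4.2.

**Assumption 3.1.** *$F(x^*)=0$ and $F$ is semismooth at $x^*$. There are $C,M,\beta,\epsilon_L>0$ such that, for $\|x-x^*\|<\epsilon_L$ and all $\delta>0$, we have $V(x)\in\mathcal D(x,C,h)$ and*

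$$
\|(\delta^{-1}D+V(x))^{-1}\|\le M,\qquad \|(D+\delta V(x))^{-1}D\|\le\frac1{1+\beta\delta}.
$$

**Theorem 3.2.** *Let Assumption 3.1 hold. There are $\epsilon_T,\gamma,C_T>0$ with the following property. If $h\le\gamma$, $\sup\eta_n\le\gamma$, and $\|e_m\|\le\epsilon_T$ for some $m$, then the iteration is defined for all $n\ge m$ and*

$$
\limsup_{n\to\infty}\|e_n\|\le C_Th .
\tag{3.3}
$$

*For $n\ge m$, (2.6) holds, and so does (2.7) if $F$ is semismooth of order $p$ at $x^*$. Moreover, $x_n\to x^*$ if $h=0$ or if $\partial F(x^*)$ is a single matrix.*

*Proof.* Suppose that $\|e_n\|<\min(\epsilon_L,1)$. Since $D=DP$, (2.4) gives

$$
e_{n+1}=(D+\delta_nV_n)^{-1}D\,Pe_n+A_n^{-1}\rho_n,\qquad \rho_n=V_ne_n-F(x_n)+r_n .
$$

Let $\theta_n=\beta\delta_n/(1+\beta\delta_n)$ and $K=M+K_0/\beta$. By (3.2), $\|PA_n^{-1}\|\le K\theta_n$. Hence

$$
\begin{aligned}
\|e_{n+1}\|&\le(1-\theta_n)\|Pe_n\|+K\|\rho_n\|,\\
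\|Pe_{n+1}\|&\le(1-\theta_n)\|Pe_n\|+\theta_nK\|\rho_n\|.
\end{aligned}
\tag{3.4}
$$

With $\bar x$ and $W$ from (2.3),

$$
\rho_n=r_n+(V_n-W)e_n+W(x_n-\bar x)+[F(\bar x)-F(x_n)]+[W(\bar x-x^*)-F(\bar x)] .
$$

The last bracket has norm at most $\omega(\|e_n\|+h)\le\omega(2\|e_n\|)+4Lh$. Therefore

$$
\|\rho_n\|\le(L\eta_n+Ch)\|e_n\|+6Lh+\omega(2\|e_n\|).
\tag{3.5}
$$

Since $1-\theta_n\le(\beta\delta_n)^{-1}$, the first line of (3.4) and (3.5) give (2.6) and (2.7).

To obtain a contraction, we use the norm $|e|=\max(\|Pe\|,\|e\|/2)$, which satisfies $|e|\le\|e\|\le2|e|$. Let $H=12KLh$. By (3.5) and (2.1), we can choose $\epsilon_T<\min(\epsilon_L,1)/2$ and $\gamma$ so that $H\le\epsilon_T$ and

$$
K\|\rho_n\|\le\tfrac12(|e_n|+H)\qquad\text{whenever }|e_n|\le\epsilon_T .
\tag{3.6}
$$

Substitution into (3.4) gives

$$
\tfrac12\|e_{n+1}\|-H\le\tfrac34(|e_n|-H),\qquad \|Pe_{n+1}\|-H\le(1-\tfrac12\theta_n)(|e_n|-H).
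$$

Thus, with $a_+=\max(a,0)$,

$$
(|e_{n+1}|-H)_+\le(1-\tfrac14\theta_n)(|e_n|-H)_+ .
$$

So the iterates remain in the ball $|e|\le\epsilon_T$. By (3.1), $\sum\theta_n=\infty$, and hence $\limsup|e_n|\le H$. This proves (3.3).

Finally, suppose that $\partial F(x^*)$ is a single matrix. For small $\epsilon_T$ and $\gamma$, both $V_n$ and any $W\in\partial F(x_n)$ are close to it. Then $\|\rho_n\|\le(L\eta_n+\|V_n-W\|)\|e_n\|+\omega(\|e_n\|)$, so (3.6) holds with $H=0$. $\square$

### 3.2. Global Phase

**Assumption 3.3.** *$g(x_0)=0$, and (2.2) has a solution $x(t)$ that tends to $x^*$ as $t\to\infty$. There is $\epsilon_G>0$ such that, at every point $z$ of the compact tube*

$$
S=S(\epsilon_G)=\{z:\inf_{t\ge0}\|z-x(t)\|\le\epsilon_G\},
$$

1. *$F$ is semismooth;*
2. *$V(z)\in\mathcal D(z,C,h)$, and $\|(\delta^{-1}D+V(z))^{-1}\|\le M$ for all $\delta>0$;*
3. *$W_{vv}$ is nonsingular for every $W\in\partial F(z)$.*

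By compactness, the inverses in part 3 have a common bound $M_V$.

This assumption is taken from Assumption 4.2 of [5], about which three comments are needed.

- We read its index-one condition as applying to all of $\partial F$. If it is meant only for the matrices actually used, then our part 3 is a further hypothesis when $N_2>0$.
- Its part 5(b) bounds $\|\delta^{-1}D+V\|$ for all $\delta>0$, which is impossible when $D\ne0$. We omit it.
- Its part 3 requires a solution from every point of the tube. Read literally, this forces $g\equiv0$ there, and so $N_2=0$. For a DAE it must refer to consistent points only. We use only the solution from $x_0$.

We now state the missing hypothesis. Write $(u,v)\leadsto(u,v')$ if

$$
g(u,v)+W_{vv}(v'-v)=0\qquad\text{for some }W\in\partial F(u,v).
$$

This is a Newton step for the constraint with $u$ frozen. The relation is closed because the graph of $\partial F$ is closed and locally bounded.

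**Assumption 3.4** (no stalling; needed only if $N_2>0$). *Every infinite sequence $z_0\leadsto z_1\leadsto\cdots$ that stays in $S$ satisfies $\inf_k\|g(z_k)\|=0$.*

**Lemma 3.5.** *Let Assumptions 3.3 and 3.4 hold, and let $\sigma>0$. There is $\gamma>0$ such that, if $\delta_0,h,\sup\eta_k\le\gamma$ and $x_0,\dots,x_n\in S$, then $\|s_n\|\le\sigma$.*

*Proof.* By (2.4), (3.2), and (3.1), for $k\le n$,

$$
\|Ps_k\|\le2K_0\delta_k\|F(x_k)\|\le2K_0\delta_0\|F(x_0)\|.
\tag{3.7}
$$

If $N_2=0$, this is the whole proof.

Otherwise, suppose that the claim fails. Then there is a sequence of runs of the iteration with $\gamma\to0$, each having an index $n$ with $x_0,\dots,x_n\in S$ and $\|s_n\|>\sigma$. Put $x_k=x_0$ for $k<0$, and note that $x_0\leadsto x_0$.

The steps are bounded by $2M\max_S\|F\|$. So, along a diagonal subsequence of the runs, $x_{n+k}\to z_k$ for each $k\le1$. Passing to the limit in (3.7), (2.3), and the second block row of (2.4) gives

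$$
\cdots\leadsto z_{-1}\leadsto z_0\leadsto z_1,\qquad z_k\in S\ \ (k\le0),\qquad\|z_1-z_0\|\ge\sigma .
$$

The cluster points of $z_k$ as $k\to-\infty$ form a nonempty compact subset of $S$, in which every point has a successor under $\leadsto$. By Assumption 3.4, this set contains a point $y$ with $g(y)=0$.

All the $z_k$ have the same $u$ component as $y$. The second block of $F(z_k)-F(y)-W(z_k-y)$, with $W$ the matrix of the step from $z_k$, is therefore $-W_{vv}$ applied to the $v$ component of $z_{k+1}-y$. By (2.1),

$$
\|z_{k+1}-y\|\le M_V\,\omega_y(\|z_k-y\|)\le\|z_k-y\|
$$

whenever $z_k$ is close enough to $y$. So the sequence never leaves a small ball about $y$ after entering it. It enters every such ball at some $k\le0$. Hence $z_0=z_1=y$, a contradiction. $\square$

**Theorem 3.6.** *Let Assumptions 3.1 and 3.3 hold and, if $N_2>0$, Assumption 3.4. There are $\gamma,C_T>0$ such that, if $\delta_0,h,\sup\eta_n\le\gamma$, then the iteration (2.4)–(2.5) is well defined and*

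$$
\limsup_{n\to\infty}\|e_n\|\le C_Th .
$$

*For large $n$, (2.6) holds, and so does (2.7) if $F$ is semismooth of order $p$ at $x^*$. Moreover, $x_n\to x^*$ if $h=0$ or if $\partial F(x^*)$ is a single matrix.*

*Proof.* By Theorem 3.2, it suffices to find $m$ with $\|e_m\|\le\epsilon_T$.

We first claim that there are $K_1>0$ and $\epsilon_1\in(0,\epsilon_G]$ such that

$$
\|z-y\|\le K_1\big(\|P(z-y)\|+\|g(z)-g(y)\|\big)\qquad\text{for }y,z\in S,\ \|z-y\|\le\epsilon_1 .
\tag{3.8}
$$

This is trivial if $N_2=0$, and in general it is the injectivity argument of Clarke's inverse function theorem. If it failed, there would be $y_j,z_j\to y\in S$ with $(z_j-y_j)/\|z_j-y_j\|\to(0,w)$, where $\|w\|=1$, and with $g(z_j)-g(y_j)=o(\|z_j-y_j\|)$. The mean value theorem would then give, in the limit, $W\in\partial F(y)$ with $W_{vv}w=0$. This contradicts part 3 of Assumption 3.3.

Let $K_2=\|D_{11}^{-1}\|(LK_1+1)$. Choose $T>0$ and then $\sigma\in(0,\epsilon_T/3]$ so that

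$$
\|x(T)-x^*\|\le\epsilon_T/3,\qquad K_1\sigma e^{K_2T}<\min(\epsilon_1,\epsilon_T/3).
$$

Let $t_n=\sum_{k<n}\delta_k$, and let $X$ be the piecewise linear function with $X(t_n)=x_n$. By (2.4), its defect on $(t_k,t_{k+1})$ is

$$
d:=DX'+F(X)=F(X)-F(x_k)-V_ks_k+r_k .
$$

Suppose that $t_n\le T$ and $x_0,\dots,x_n\in S$. For small $\gamma$, Lemma 3.5 gives, for all $k\le n$,

$$
\|s_k\|\le\sigma,\qquad \|d\|\le(2L+C)\|s_k\|+\eta_k\max_S\|F\|\le\sigma .
$$

The difference $E(t)=X(t)-x(t)$ satisfies $E(0)=0$ and

$$
DE'=d-[F(X)-F(x)].
$$

As long as $\|E\|\le\epsilon_1$, the second block row with (3.8), and then the first block row, give

$$
\|E\|\le K_1(\|PE\|+\sigma),\qquad \|PE'\|\le K_2(\|PE\|+\sigma).
$$

By Gronwall's inequality,

$$
\|E(t)\|\le K_1\sigma e^{K_2t}<\min(\epsilon_1,\epsilon_T/3)\qquad(t\le T).
$$

Since $E$ is continuous, its norm cannot reach $\epsilon_1$, and this bound holds on all of $[0,\min(t_{n+1},T)]$. In particular, $x_{n+1}\in S$ if $t_{n+1}\le T$.

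By induction, the iterates stay in $S$ while $t_n\le T$. By (3.1), this cannot last forever, so $t_m\le T<t_{m+1}$ for some $m$. Then

$$
\|e_m\|\le\|s_m\|+\|E(T)\|+\|x(T)-x^*\|\le\epsilon_T .\qquad\square
$$

When $N_2=0$, the global phase consists only of (3.7) and the Gronwall estimate, and semismoothness is used only at $x^*$.

## 4. Examples

This section concerns the scope of Theorem 3.6 and is not needed for its proof.

### 4.1. Constraints That Do Not Stall

**Proposition 4.1.** *Let Assumption 3.3 hold. Then Assumption 3.4 holds, with $\epsilon_G$ reduced if necessary, in each of the following cases.*

*(a) The partial Jacobian $g_v$ exists and is continuous in $(u,v)$ near $S$.*

*(b) $g(u,v)_i=b_i(u)+\phi_i(v_i)$ for every $i$, where $\phi_i$ has finitely many break points and is $C^1$ on each closed piece.*

*Proof.* On $S(\epsilon)$ we have $\|g\|\le L\epsilon$, so a step $z\leadsto z'$ has length at most $M_V\|g(z)\|=O(\epsilon)$. Below, $o(1)$ refers to $\epsilon\to0$.

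In case (a), $W_{vv}=g_v(z)$. Uniform continuity of $g_v$ gives $\|g(z')\|\le o(1)\|g(z)\|$.

In case (b), the iteration splits into scalar Newton iterations for $\psi=b_i(u)+\phi_i$. By part 3 of Assumption 3.3, all generalized derivatives of $\psi$ within distance $\epsilon_G/2$ of an iterate have modulus in $[M_V^{-1},L]$, and hence have one sign. So three consecutive iterates $a_0,a_1,a_2$ lie within $O(\epsilon)$ of a root $a^*$, in an interval containing at most one break point.

Any step multiplies $|\psi|$ by at most $1+LM_V$. The factor is $o(1)$ if the step starts at a point other than the break point, and that point shares a smooth piece with either its successor or $a^*$.

If $a_0\ne a^*$, then $a_1$ and $a^*$ lie on the same side of $a_0$, say the right. If $[a_0,\min(a_1,a^*))$ contains no break point, the first step has factor $o(1)$. Otherwise the break point lies strictly to the left of both $a_1$ and $a^*$, and the second step has factor $o(1)$. So, for small $\epsilon$, every two steps at least halve $|\psi|$. $\square$

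### 4.2. Failure of Convergence with Exact Jacobians

Let $N_1=N_2=1$, $D_{11}=1$, $f(u,v)=u-1$, and

$$
g(u,v)=\begin{cases}v-2u,&u\le0\ \text{ or }\ v\le-u,\\ 3v,&|v|\le u,\\ v+2u,&0\le u\le v.\end{cases}
$$

The map $F$ is continuous and piecewise linear, hence semismooth of order 1. Let $V(x)\in\partial F(x)$ be the Jacobian given by the first formula that applies. Take $\eta_n=0$ and $x_0=(-3,-6)$.

We check the hypotheses of [5], apart from the impossible part 5(b). The constraint set is the curve $v=2\min(u,0)$. Every consistent solution moves along it to $x^*=(1,0)$ and stays in any tube $S(\epsilon)$ in which it starts. All generalized Jacobians have the form

$$
\begin{pmatrix}1&0\\b&c\end{pmatrix},\qquad|b|\le2,\quad1\le c\le3 .
$$

Thus $V$, $V_{vv}^{-1}$, $(\delta^{-1}D+V)^{-1}$, and $(D+\delta V)^{-1}D$ are uniformly bounded. Near $x^*$ we have $V=\operatorname{diag}(1,3)$, so Assumption 3.1 holds with $\beta=1$.

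The first row of (2.4) gives $1-u_{n+1}=(1-u_n)/(1+\delta_n)$. The second row says that the linear formula used at $x_n$ vanishes at $x_{n+1}$. Hence $v_n=2u_n$ up to and including the first index with $u_n>0$. From then on the third and first formulas alternate, and $v_n$ alternates between $2u_n$ and $-2u_n$.

It follows that $4/\sqrt{17}\le\|F(x_n)\|\le4=\|F(x_0)\|$. If $\delta_{\max}\ge5\delta_0$, then $\delta_0\le\delta_n\le5\delta_0$ for all $n$. Therefore

$$
u_n\to1,\qquad|v_n|\to2,
$$

however small $\delta_0$ is. The iteration does not converge to $x^*$, and this disproves [5, Theorem 4.3] for DAEs.

Assumption 3.4 fails here because $(u,2u)\leadsto(u,-2u)\leadsto(u,2u)$ for every $u>0$. The proof in [5] breaks down at its estimate (4.8), where compactness is said to make the semismooth remainder uniform in $t$. For $x(t)=(-a,-2a)$ and $x(t+\delta)=(a,0)$, that remainder has norm $2a$, which is of exact order $\delta$.

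### 4.3. Limiting Accuracy

Let $N_1=2$, $N_2=0$, and $D=I$. Let $\pi(a,b)$ be the point of $[-b_+,b_+]$ nearest to $a$, and set

$$
F(a,b)=(3a-2\pi(a,b),\ 3b),\qquad x_0=(1,0),\qquad x^*=0 .
$$

Fix $\delta_{\max}\in[2,\infty)$, $\delta_0\le1$, $0<h\le\delta_0/\delta_{\max}$, and $\eta_n=0$. For $\|x\|\le h$, take

$$
V(x)=\operatorname{diag}(3/2-\delta_{\max}^{-1},\,3)\in\partial F(0).
$$

Elsewhere take $V(x)\in\partial F(x)$, with $V=3I$ on the axis $b=0$. Then $V(x)\in\mathcal D(x,C,h)$.

Every generalized Jacobian $W$ satisfies

$$
w^TWw\ge w_1^2-2|w_1w_2|+3w_2^2\ge\tfrac12\|w\|^2 .
$$

So the flow contracts distances, and the hypotheses of [5], again apart from 5(b), hold with $\beta=1/2$.

The iterates are $x_n=(a_n,0)$, with $\delta_n=\min(\delta_0/|a_n|,\delta_{\max})\ge\delta_0$. While $a_n>h$, we have $a_{n+1}=a_n/(1+3\delta_n)$. At the first index with $a_n\le h$, it follows that

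$$
a_n>\frac h{1+3\delta_{\max}},\qquad\delta_n=\delta_{\max}.
$$

From then on $a_{n+1}=a_n-3a_n/(3/2)=-a_n$. The error stays at exact order $h$, so the bound in Theorem 3.6 cannot be replaced by convergence for all small $h>0$.
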